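# Distributed Frequency Regulation Without Convexification in AC Microgrids Whose Loops Share No Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed computation of set-points that make a grid-connected AC microgrid follow a regulation signal. Fooladivanda, Zholbaryssov, and Domínguez-García proposed sliding mode laws for a lossless convex surrogate of this non-convex problem. We give continuous-time laws for the problem itself when no two loops share a line. Voltage magnitudes are fixed, the problem is assumed feasible, and angle limits lie below the impedance angles of the lines; resistance-to-reactance ratios may be non-uniform. From every initial condition, the laws converge exponentially to a global optimum if the signal can be followed exactly, or if there is one tie-line and the gains exceed an explicit threshold. With several tie-lines, gains above this threshold give a limiting cost within an explicit factor of the optimum. A second threshold guarantees that all limits hold after a finite time. On arbitrary lossless networks, the same theorem covers the convex surrogate, with a sharp gain condition that corrects the earlier one. Finally, on every graph in which two loops share a line, there are limits for which no continuous, feasibility-preserving law reaches a global optimum from every feasible point.**

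***Index Terms*—Microgrids, frequency regulation, distributed control, sliding mode control, non-convex optimization.**

## I. Introduction

A grid-connected microgrid can sell frequency regulation by coordinating its distributed energy resources (DERs) so that its tie-line flows follow a signal from the system operator. The set-points must respect DER capacities, line limits, and the power flow equations. Loops and losses make this problem non-convex, so a local controller could stall at a suboptimal or infeasible point.

The authors in [1] formulate the lossless version of the problem, called $\mathbf M_1$. They replace its cycle constraints by tightened line limits to obtain a convex problem, $\mathbf M_1^{(r)}$, which coincides with $\mathbf M_1$ on trees. Their main theorem states that a set of distributed sliding mode laws converges to an optimum of $\mathbf M_1^{(r)}$. The authors in [2], [3] develop further convex approximations of the cycle constraints.

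Exact results are known mainly for trees. The authors in [4], [5] convexify optimal power flow on trees for costs that increase with the injections. For lossless cycles, [4] describes the convex hull of the injection region under voltage constraints alone. The authors in [6] prove exactness of a semidefinite relaxation, for a particular model of line capacity, on weakly cyclic networks whose cycles are triangles. Non-global local optima are excluded under suitable conditions for radial networks in [7], and for a family of problems with two degrees of freedom in [8]. The authors in [9] design feasibility-preserving distributed dynamics for convex problems, and the authors in [10] design a feasibility-preserving flow whose equilibria are the KKT points of a nonlinear program. The recent convex certificates in [11], [12] apply to general lossless networks, but take the injections as given.

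To our knowledge, no earlier result gives global optimality for the tracking problem with two-sided bus limits, line limits, and loops of arbitrary length. We obtain such a result for *cactus* networks, in which no two cycles share a line. They include radial feeders, ring feeders with laterals, and chains of rings. The same graph class arises for a different question on nonlinear networks in [13].

We make three contributions, for feasible problems with fixed voltage magnitudes and under the angle condition of [5]. First, on a cactus, we give distributed laws that converge exponentially to a global optimum if the signal can be followed exactly, or if there is one tie-line and the gains are large enough. For large enough gains and any number of tie-lines, we bound the limiting cost and prove feasibility after a finite time. Lines may have non-uniform losses, a case left open in [1]. Second, the same theorem covers $\mathbf M_1^{(r)}$ on any graph, with an explicit rate and a sharp gain threshold; the threshold in [1] must be doubled when there are several tie-lines. Third, we show that the guarantee for the unrelaxed problem extends to no graph other than a cactus.

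The exact penalty design comes from [1], [15]. The reaching argument follows [15], [16], and rates are derived from a gradient inequality in the manner of Łojasiewicz and Polyak [17]. The new ingredients are Lemmas 1 and 2, which control the signs and sizes of linearized power flows on a cactus.

Sections II and III give the model and the problem. Section IV states the two lemmas, and Section V presents the control laws and the main theorem. Section VI shows which restrictions are necessary, and Section VII concludes. The Appendix contains the proofs.

## II. Preliminaries

### A. Physical Layer Model

The microgrid is a connected simple graph $\mathcal G(\mathcal N,\mathcal E)$ with $n\ge2$ buses. Among them, $q\geq1$ tie-line buses form the set $\mathcal N^{(T)}$. Bus $i$ has a fixed voltage magnitude $V_i>0$ and an angle $\theta_i\in\mathbb R$. Each line $e=(i,j)$ has a reference orientation and a series admittance $G_e-\sqrt{-1}\,B_e$, with $G_e\ge0$ and $B_e>0$. With $x_{ij}=\theta_i-\theta_j$, the active power leaving $i$ toward $j$ is $\psi_{ij}(x_{ij})$, where

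$$\psi_{ij}(x)=G_eV_i^2+V_iV_j\,(B_e\sin x-G_e\cos x).$$

The function $\psi_{ji}$ is defined in the same way. The injections and line flows are

$$w_i=\sum_{j\sim i}\psi_{ij}(x_{ij}),\qquad f_e=\psi_{ij}(x_{ij}). \tag{1}$$

Each $w_i$ must lie in a compact interval $I_i$, which is a single point for an uncontrollable load. Each $x_{ij}$ must lie in a compact interval $J_e$, which represents the thermal and phase cohesiveness limits.

**Assumption 1.** For every line, $|x|<\arctan(B_e/G_e)$ on $J_e$. The bound is $\pi/2$ if $G_e=0$.

This is condition (13) of [5]. It makes $\psi_{ij}'$ positive on $J_e$ and $\psi_{ji}'$ positive on $-J_e$. Outside these intervals, we replace the two functions by their tangent lines at the endpoints. This changes no feasible point, and the line limit becomes $f_e\in I_e:=\psi_{ij}(J_e)$.

### B. Cyber Layer Model

Each bus has a controller that knows its own limits and the data of its incident lines. It communicates only with its neighbors in $\mathcal G$.

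### C. Frequency Regulation Model

As in [1], tie-line bus $i$ exports $p_i=-w_i$. It is asked to export $p_i^0+r_i$, the scheduled exchange plus its share of the regulation signal. Its target injection is thus $c_i=-(p_i^0+r_i)$, and the cost is

$$C=\sum_{i\in\mathcal N^{(T)}}(w_i-c_i)^2 .$$

In this notation, the gain threshold of [1, Theorem 1] is

$$\xi=2\max_{i\in\mathcal N^{(T)}}\ \max_{w\in I_i}|w-c_i|.$$

## III. Problem Statement

We treat the original problem and its convex surrogate together. A *block* of $\mathcal G$ is a bridge or a maximal 2-connected subgraph. Every line and every cycle lies in exactly one block. Joining each block to the buses it contains gives a tree, the *block tree*.

Any set of lossless blocks, possibly empty, may be declared *relaxed*; the other blocks are *exact*. On a line of a relaxed block, $x_{ij}=-x_{ji}=f_e$ is a free variable, $\psi_{ij}$ and $\psi_{ji}$ are the identity, and $I_e$ is any compact interval. Let $\mathcal E_r$ and $\mathcal E_x$ be the sets of relaxed and exact lines.

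The decision vector is $z=(\theta,(f_e)_{e\in\mathcal E_r})$, and (1) defines the output $y(z)=(w,f)$. The problem is

$$\mathbf M:\quad \min_z\ C(z)\quad\text{subject to}\quad y_k(z)\in I_k,\ \ \forall k\in\mathcal N\cup\mathcal E .$$

If nothing is relaxed and all lines are lossless, then $f_e=\gamma_e\sin x_{ij}$ with $\gamma_e=V_iV_jB_e$. In that case $\mathbf M$ is $\mathbf M_1$ with flow limits inside $(-\gamma_e,\gamma_e)$, because the cycle constraint [1, (23)] says that the numbers $\arcsin(f_e/\gamma_e)$ are differences of bus angles. If every block is relaxed and the $I_e$ are the tightened limits [1, (31)], then $\mathbf M$ is $\mathbf M_1^{(r)}$.

**Assumption 2.** Every exact block is a single line or a cycle.

**Assumption 3.** Problem $\mathbf M$ is feasible.

On a cactus, Assumption 2 holds with nothing relaxed. The feasible values of $(x_{ij})$ form a compact set, so the optimal value $C^\star$ is attained. The signal can be followed exactly if and only if $C^\star=0$.

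## IV. Feasible Set and Descent Directions

### A. Network Constants

For $e=(i,j)$, let $m_e>0$ and $M_e$ be the smallest and largest values taken by $\psi'_{ij}$ and $\psi'_{ji}$. Let $\rho_e\ge1$ be the smallest number such that

$$\rho_e^{-1}\le\psi'_{ij}(x)/\psi'_{ji}(-x)\le\rho_e\quad\text{for all }x.$$

Lossless lines have $\rho_e=1$. For a block $\mathcal B$ with $n_{\mathcal B}$ lines, put

$$\rho_{\mathcal B}=\prod_{e\in\mathcal B}\rho_e,\quad m_{\mathcal B}=\min_{e\in\mathcal B}m_e,\quad M_{\mathcal B}=\max_{e\in\mathcal B}M_e,\quad \sigma_{\mathcal B}=\max_{e\in\mathcal B}\frac{M_e}{m_e},$$

and define $\kappa_{\mathcal B}$ and $\delta_{\mathcal B}$ as follows.

| Block | $\kappa_{\mathcal B}$ | $\delta_{\mathcal B}$ |
|---|---|---|
| relaxed | $1$ | $1$ |
| exact line | $\rho_{\mathcal B}$ | $\rho_{\mathcal B}^2$ |
| exact cycle | $2n_{\mathcal B}\rho_{\mathcal B}M_{\mathcal B}/m_{\mathcal B}$ | $\rho_{\mathcal B}^4\sigma_{\mathcal B}^2$ |

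Let $K$ be the largest product of the $\kappa_{\mathcal B}$ along a path of the block tree. Let $D$ be the largest product of the $\delta_{\mathcal B}$ along a path of the block tree joining two tie-line buses, with $D=1$ if $q=1$. Finally, set

$$\omega=\frac{(1+D)^2}{4D},\qquad \Lambda=K\Big[n\Big(\sum_{e\in\mathcal E_x}m_e^{-1}\Big)^2+|\mathcal E_r|\Big]^{1/2}.$$

### B. Sign-Preserving Directions

Let $H(z)$ be the Jacobian of $y$. Norms without a subscript are Euclidean. A vector $v'$ *conforms* to $v$ if $v'_kv_k>0$ whenever $v'_k\neq0$. Both lemmas below hold under Assumptions 1 and 2.

The first lemma shows that, from any operating point, all injections and line flows can be moved simultaneously toward their values at any other operating point.

**Lemma 1.** *For any $z$ and $z'$, there are a direction $d$ and numbers $\mu_k>0$ such that*

$$(H(z)d)_k=\mu_k\big(y_k(z')-y_k(z)\big),\quad\forall k\in\mathcal N\cup\mathcal E,$$

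*and $\mu_i\le D\mu_j$ for all $i,j\in\mathcal N^{(T)}$.*

The second lemma extracts from such a direction a part of bounded size that acts on a chosen output.

**Lemma 2.** *Let $v=H(z)d$ and $v_k\ne0$. Then there is a direction $d'$ such that $v'=H(z)d'$ conforms to $v$, and*

$$|v'_k|=1,\qquad \sum_{i\in\mathcal N^{(T)}}|v'_i|\le\min\{q,2\}K,\qquad \|d'\|\le\Lambda .$$

## V. A Set of Distributed Control Laws

### A. Feedback Signals

Each bus and each line has a relay $u_k\in\partial\operatorname{dist}(y_k,I_k)$. Thus $u_k=1$ above $I_k$, $u_k=-1$ below $I_k$, and $u_k=0$ in its interior. At an endpoint, $u_k$ may take any value between its one-sided limits. Given gains $\alpha,\beta>0$, set $\lambda_e=\alpha u_e$ for each line, and

$$\lambda_i=\begin{cases}\beta u_i+2(\operatorname{sat}_i(w_i)-c_i),& i\in\mathcal N^{(T)},\\ \beta u_i,&\text{otherwise},\end{cases}$$

where $\operatorname{sat}_i$ is the projection onto $I_i$. The two ends of $e=(i,j)$ compute

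$$\pi_e=\psi'_{ij}(x_{ij})(\lambda_i+\lambda_e)-\psi'_{ji}(x_{ji})\lambda_j .$$

### B. Control Laws for Buses and Lines

The states evolve according to

$$\dot\theta_i=\sum_{e=(j,i)\in\mathcal E_x}\pi_e-\sum_{e=(i,j)\in\mathcal E_x}\pi_e,\qquad \dot f_e=-\pi_e\quad(e\in\mathcal E_r), \tag{2}$$

and the set-point at bus $i$ is $w_i$, computed from (1). Only neighbors exchange information. When nothing is relaxed, each bus stores one scalar and needs no knowledge of the cycles. A *solution* is a locally absolutely continuous $z(t)$ that satisfies (2), with admissible relay values, for almost all $t\geq0$.

### C. Convergence

Let $\alpha_0=\min\{\alpha,\beta\}$, and define

$$P=\beta\sum_{i\in\mathcal N}\operatorname{dist}(w_i,I_i)+\alpha\sum_{e\in\mathcal E}\operatorname{dist}(f_e,I_e),$$

$$\widehat C=C-\sum_{i\in\mathcal N^{(T)}}\operatorname{dist}(w_i,I_i)^2,\qquad F=\widehat C+P .$$

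A point is feasible if and only if $P=0$, and then $F=C$.

**Theorem 1.** *Let Assumptions 1–3 hold, together with one of the following:*

- *(a) $\alpha_0>\min\{q,2\}K\xi$; in this case put $\varepsilon=(\alpha_0-\min\{q,2\}K\xi)/\Lambda$.*
- *(b) $C^\star=0$, with arbitrary $\alpha,\beta>0$; in this case put $\varepsilon=\alpha_0/\Lambda$.*

*Then (2) has a unique solution from every $z(0)$, the number $W_0=F(z(0))-C^\star$ is nonnegative, and the following hold.*

1. *The total time spent outside the feasible set is at most $W_0/\varepsilon^2$, and $P(z(t))\to0$.*
2. *$C(z(t))$ converges to a limit in $[C^\star,\omega C^\star]$.*
3. *If $\omega=1$ or $C^\star=0$, then $z(t)$ converges to a global minimizer $z_\infty$ of $\mathbf M$, and*
$$\|z(t)-z_\infty\|\le2\sqrt{W_0/\nu}\;e^{-\nu t/2},\qquad \nu=\min\Big\{\frac{\varepsilon^2}{W_0},\frac{4}{q\omega\Lambda^2}\Big\},$$
*where $\varepsilon^2/0=\infty$.*
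4. *If $q=1$ and $C^\star>0$, then $z(t)=z_\infty$ for all $t\ge W_0/\min\{\varepsilon^2,4C^\star/\Lambda^2\}$.*

Evaluating the constants gives the main special cases.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

1. *On a cactus with nothing relaxed, (2) converges exponentially to a global optimum of the non-convex problem if there is one tie-line, if the signal can be followed exactly, or if the tie-line buses are joined to one another by paths of lossless bridges.*
2. *On a lossless cactus with nothing relaxed, suppose that every $J_e$ lies in $[-\bar\theta,\bar\theta]$, where $\bar\theta<\pi/2$. If the block-tree path between any two tie-line buses contains at most $h$ cycles, then $\omega\le\cosh^2(h\ln\sec\bar\theta)$.*
3. *On any lossless network with every block relaxed, $K=\omega=1$ and $\Lambda=\sqrt{|\mathcal E|}$. Hence (2) converges exponentially to an optimum of $\mathbf M_1^{(r)}$ whenever $\alpha,\beta>\min\{q,2\}\xi$.*

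For example, with $\bar\theta=10^\circ$ and $h=3$, the limiting cost in part 2 is within $0.22\%$ of the global optimum.

Larger gains also make the feasible set invariant. Let

$$S=\sqrt2\sum_{i\in\mathcal N^{(T)}}\sum_{e\ni i}M_e .$$

**Proposition 1.** *Let Assumptions 1–3 hold, and let $\alpha_0>\Lambda S\xi$. Then condition (a) holds, and*

$$P(z(t))\le\max\Big\{0,\ P(z(0))-\frac{\alpha_0}{\Lambda}\Big(\frac{\alpha_0}{\Lambda}-S\xi\Big)t\Big\}.$$

*If the limits are fixed, this bound also holds for piecewise constant targets, with $\xi$ replaced throughout by its supremum over time.*

Thus one choice of gains keeps the set-points feasible for the nonlinear power flow equations over a whole contract with fixed limits. No strictly feasible point is required.

## VI. Necessity of the Conditions

### A. Gain Threshold

The factor $\min\{q,2\}$ cannot be lowered. Take two tie-line buses joined by a relaxed line $(2,1)$ with limits $[-\tau,\tau]$, where $0<\tau<1$. Let

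$$p_1\in[0,1],\quad p_2\in[-1,0],\quad p^0=(1,-1),\quad r=0.$$

Then $\xi=2$ and $K=1$. For $\tau<f<1$, we have $F=2(1-f)^2+\alpha(f-\tau)$. Hence $f=1-\alpha/4$ is an infeasible equilibrium whenever $\alpha<4(1-\tau)$. This bound tends to $2\xi$ as $\tau\to0$.

If bus 2 is instead a generator with range $[0,1]$, then $q=1$ and $\xi=2$. Now $f=1-\alpha/2$ is an infeasible equilibrium whenever $\alpha<2(1-\tau)$, and this bound tends to $\xi$.

The first example also applies to the laws in [1]. With $\beta=\alpha$, the point $p_1=-p_2=f=1-\alpha/4$ is a sliding equilibrium of [1, (42), (45)], with balance relays $u_1=-1/2$ and $u_2=1/2$. For $\tau=1/4$, it is infeasible for all $2\le\alpha<3$. The condition $\alpha,\beta\ge\xi$ in [1, Theorem 1] is therefore insufficient with two tie-lines.

### B. Several Tie-lines

The factor $\omega$ cannot be replaced by one in general. Join two tie-line buses by an exact line with $G_e=B_e=V_1=V_2=1$ and $J_e=[-\pi/12,\pi/6]$. Take $c_1=c_2=2$ and non-binding bus limits. Then $C=4+4\cos x_{12}$ on $J_e$. The left endpoint is not globally optimal, but it is an equilibrium of (2) for all sufficiently large gains.

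### C. Network Topology

The cactus condition cannot be removed by designing a different law.

**Theorem 2.** *Consider lossless networks with one tie-line and nothing relaxed, under Assumptions 1 and 3.*

1. *Every connected simple graph that is not a cactus admits line parameters, limits, and a target with $C^\star=0$, such that some feasible point is joined to no optimal point by a continuous feasible path.*
2. *Deciding whether $C^\star=0$ is NP-hard, even if all flow limits are symmetric and every block is a line or a copy of $K_{2,3}$.*

The instances in part 1 use limits that fix some line flows. NP-hardness on general lossless networks is due to Bienstock and Verma [14]. Part 2 shows that five-bus blocks already make any finite approximation factor NP-hard to achieve.

## VII. Conclusion

On cactus microgrids satisfying Assumptions 1 and 3, the regulation problem needs no convex surrogate. Distributed relay laws find a global optimum whenever the signal can be followed. With sufficiently large gains, they also do so for any signal when there is one tie-line, and they come within the factor $\omega$ when there are several.

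The constant $K$ can grow exponentially with the number of loops or lossy lines in series, and we do not claim that it is sharp in that case. Discrete-time implementations and variable voltage magnitudes are not covered.

## Appendix

Fix $z$, and write $A_{ij}=\psi'_{ij}(x_{ij})$. Call an antisymmetric array $X=(X_{ij})$ on the lines *admissible* if it sums to zero around every exact cycle. The admissible arrays are exactly the changes in $(x_{ij})$ produced by directions $d$. To recover $d$, fix one angle in each component of $(\mathcal N,\mathcal E_x)$ and sum $X$ along paths. For this choice,

$$|X_{ij}|\le K/m_e\ \text{ on every line}\quad\Longrightarrow\quad\|d\|\le\Lambda. \tag{3}$$

We call $A_{ij}X_{ij}$ an *end flow*. The vector $v=H(z)d$ is given by

$$v_e=A_{ij}X_{ij},\qquad v_i=\sum_{\mathcal B\ni i}v_i^{\mathcal B},\qquad v_i^{\mathcal B}=\sum_{j:\{i,j\}\in\mathcal B}A_{ij}X_{ij}.$$

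We call $v_i^{\mathcal B}$ the *contribution* of $\mathcal B$ at $i$.

### Proof of Lemma 1

Let $\Delta=y(z')-y(z)$ and $X_{ij}=x_{ij}(z')-x_{ij}(z)$, and put

$$\bar A_{ij}=\int_0^1\psi'_{ij}\big(x_{ij}(z)+sX_{ij}\big)\,ds .$$

Then $\Delta_e=\bar A_{ij}X_{ij}$ and $\Delta_i=\sum_{\mathcal B\ni i}\Delta_i^{\mathcal B}$, where $\Delta_i^{\mathcal B}$ is the sum of $\bar A_{ij}X_{ij}$ over the lines of $\mathcal B$ at $i$.

We will choose $h_e>0$ so that $(h_eX_{ij})$ is admissible, and let $v$ be the corresponding output direction. Its end flows are $\mu_{ij}\bar A_{ij}X_{ij}$, where $\mu_{ij}=h_eA_{ij}/\bar A_{ij}$. Both $A_{ij}/A_{ji}$ and $\bar A_{ij}/\bar A_{ji}$ lie in $[\rho_e^{-1},\rho_e]$, and all four slopes lie in $[m_e,M_e]$. Therefore

$$\rho_e^{-2}\le\frac{\mu_{ij}}{\mu_{ji}}\le\rho_e^2,\qquad \frac{m_e}{M_e}\le \frac{h_e}{\mu_{ij}}\le\frac{M_e}{m_e}. \tag{4}$$

*Step 1: One block.* We choose $h$ on $\mathcal B$ so that $v_i^{\mathcal B}=\mu_i^{\mathcal B}\Delta_i^{\mathcal B}$, with positive numbers $\mu_i^{\mathcal B}$ whose ratios are at most $\delta_{\mathcal B}$. For a relaxed block, a single line, or a cycle on which $X=0$, the choice $h=1$ works by (4) and the definitions.

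Now let $\mathcal B$ be an exact cycle on which $X\ne0$. Let $o$ be a bus of $\mathcal B$ that maximizes $\theta_i'-\theta_i$, so that $X_{oj}\ge0$ for both of its neighbors in $\mathcal B$. Traverse the cycle from $o$. Choose the $h_e$ successively so that the two multipliers $\mu_{ij}$ at each bus $i\neq o$ are equal. By (4), the ratios of the $\mu_{ij}$ on $\mathcal B$ are at most $\rho_{\mathcal B}^2$, and those of the $h_e$ are at most $\rho_{\mathcal B}^2\sigma_{\mathcal B}^2$.

Let $X_e$ be the value of $X$ in the direction of traversal. These values sum to zero, so both signs occur. Multiply $h_e$ on all lines with $X_e<0$ by

$$\zeta=\frac{\sum_{X_e>0}h_eX_e}{\sum_{X_e<0}h_e|X_e|}.$$

Now $\sum_e h_eX_e=0$. Since $\sum_{X_e>0}X_e=\sum_{X_e<0}|X_e|$, the number $\zeta$ is a ratio of two weighted averages of the old $h_e$. Thus $\max\{\zeta,1/\zeta\}\le\rho_{\mathcal B}^2\sigma_{\mathcal B}^2$, and the ratios of the new $\mu_{ij}$ are at most $\delta_{\mathcal B}$.

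Consider a bus $i$ with neighbors $j$ and $l$ in $\mathcal B$.

- If $X_{ij}X_{il}\ge0$, the two terms of $\Delta_i^{\mathcal B}$ do not have opposite signs. Hence $v_i^{\mathcal B}=\mu_i^{\mathcal B}\Delta_i^{\mathcal B}$ for some $\mu_i^{\mathcal B}$ between $\mu_{ij}$ and $\mu_{il}$.
- If $X_{ij}X_{il}<0$, then $i\ne o$, and the two lines have the same sign in the direction of traversal. They were rescaled equally, so $\mu_{ij}=\mu_{il}$. Take this value as $\mu_i^{\mathcal B}$.

*Step 2: Joining the blocks.* Multiplying $h$ on a whole block by a positive constant preserves the conclusion of Step 1. Root the block tree and rescale the blocks outward, so that $\mu_i^{\mathcal B}$ has a common value $\mu_i$ for all $\mathcal B\ni i$. (A similar rescaling is used on trees in [5].) Then $v_i=\mu_i\Delta_i$ and $v_e=\mu_{ij}\Delta_e$. For tie-line buses $i$ and $j$, multiplying the bounds of Step 1 along the path between them gives $\mu_i/\mu_j\le D$. ∎

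### Proof of Lemma 2

Let $X$ be the array of $d$. Direct each line with $X_{ij}>0$ from $i$ to $j$. Call bus $i$ a *source* of $\mathcal B$ if $v_i^{\mathcal B}>0$, and a *sink* of $\mathcal B$ if $v_i^{\mathcal B}<0$.

*Step 1: Local moves.* Let $\ell$ be a directed line, a source, or a sink of $\mathcal B$. We construct an admissible array supported on $\mathcal B$, called a *move with entry $\ell$*, with three properties:

- The array conforms to $X$, and its contributions conform to $(v_i^{\mathcal B})_i$.
- Its line output at $\ell$ (for a line), or its contribution at $\ell$ (for a bus), has modulus one. Every end flow and every contribution has modulus at most $\kappa_{\mathcal B}$.
- The moduli of its contributions at buses other than $\ell$ sum to at most $\kappa_{\mathcal B}$ if $\ell$ is a bus, and to at most $2\kappa_{\mathcal B}$ if $\ell$ is a line.

For an exact line, rescale $X$. For a relaxed block, use flow decomposition [18, Theorem 3.5]: a nonnegative flow is a positive combination of directed cycles and of directed paths from sources to sinks. Take the unit flow on a member that contains the line $\ell$, or that has the bus $\ell$ as an endpoint.

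For an exact cycle, admissibility implies that the directed lines contain no directed cycle. Following directed lines forward therefore ends at a sink, and following them backward ends at a source. So there is a directed source-to-sink path $\mathcal P$ that contains the line $\ell$, or has the bus $\ell$ as an endpoint. Since $X$ sums to zero around $\mathcal B$, some line is directed the other way around the cycle. Extend it to a directed source-to-sink path $\mathcal Q$. The paths run in opposite senses, so they share no line.

On each path, assign positive values to the directed lines so that the contributions at interior buses vanish. This determines the values up to one scale factor per path. Scale $\mathcal P$ so that its end flow at $\ell$ has modulus one; for a line, use the reference end. Its end flows then have modulus at most $\rho_{\mathcal B}$, and its values sum to at most $(n_{\mathcal B}-1)\rho_{\mathcal B}/m_{\mathcal B}$.

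Scale $\mathcal Q$ so that its values have the same sum. The combined array is admissible, and the end flows on $\mathcal Q$ have modulus at most $(n_{\mathcal B}-1)\rho_{\mathcal B}M_{\mathcal B}/m_{\mathcal B}$. Each path contributes positively at its source, negatively at its sink, and nowhere else. Hence nothing cancels, and the moduli of all contributions sum to at most

$$2\rho_{\mathcal B}+2(n_{\mathcal B}-1)\rho_{\mathcal B}M_{\mathcal B}/m_{\mathcal B}\le\kappa_{\mathcal B}.$$

The entry has modulus at least one. Dividing by that modulus gives the move.

*Step 2: Propagation.* If $k$ is a line, let $\mathcal B_0$ be its block. If $k$ is a bus, choose $\mathcal B_0\ni k$ such that $v_k^{\mathcal B_0}$ has the sign of $v_k$. Start with a move in $\mathcal B_0$ with entry $k$.

Suppose that a move in $\mathcal B$ leaves a contribution $\tau\neq0$ at a bus $i$ other than its entry. Then $\tau$ has the sign of $v_i^{\mathcal B}$. If $\tau v_i>0$, keep this contribution. Otherwise, since $v_i$ is the sum of the block contributions, another block $\mathcal B'\ni i$ has $\tau v_i^{\mathcal B'}<0$. Add $|\tau|$ times a move in $\mathcal B'$ with entry $i$, which cancels $\tau$, and continue from that move.

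This process travels away from $\mathcal B_0$ in the block tree. It therefore visits no block or bus twice, and it terminates. The resulting array is admissible, its output $v'$ conforms to $v$, and $|v'_k|=1$.

Passing through a block $\mathcal B$ multiplies sizes by at most $\kappa_{\mathcal B}$. So all end flows and all $v_i'$ have modulus at most $K$, and (3) gives $\|d'\|\le\Lambda$.

Let $K_{\mathcal B}$ be the largest product of the $\kappa$'s along a path that starts at $\mathcal B$ and leads away from $\mathcal B_0$. By induction from the leaves, a move in $\mathcal B$ with a bus entry of modulus $|\tau|$, together with its descendants, leaves kept contributions of total modulus at most $|\tau|K_{\mathcal B}$. For a line entry, this bound doubles. Hence $\sum_i|v_i'|\le\max\{1+K,2K\}=2K$. Together with $|v_i'|\le K$, this gives the bound on the tie-line buses. ∎

### Proof of Theorem 1

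The $i$th term of $\widehat C$ is a convex function of $w_i$ with derivative $2(\operatorname{sat}_i(w_i)-c_i)$, whose modulus is at most $\xi$. Thus $F=\Phi\circ y$ with $\Phi$ convex and Lipschitz, and (2) reads

$$\dot z=-s,\qquad s\in\Sigma(z):=H(z)^{\mathsf T}\partial\Phi(y(z)).$$

We write $s=\nabla\widehat C(z)+s_P$, where $s_P$ collects the relay terms. Fix a global minimizer $z^\star$ of $\mathbf M$.

*Step 1: Existence, uniqueness, and descent.* The map $\Sigma$ is upper semicontinuous and uniformly bounded, with nonempty compact convex values. Such an inclusion has a solution on $[0,\infty)$ from every initial point [19, §7], and its solutions are Lipschitz.

Since $\Phi$ is convex and Lipschitz and $H$ is Lipschitz, there is a constant $L$ such that

$$F(z')\ge F(z)+s^{\mathsf T}(z'-z)-L\|z'-z\|^2\quad\text{for all } z,z' \text{ and } s\in\Sigma(z).$$

Adding this inequality to the one with $z$ and $z'$ exchanged gives $(s-s')^{\mathsf T}(z-z')\ge-2L\|z-z'\|^2$. Grönwall's inequality then gives uniqueness.

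At almost every $t$, both $z(\cdot)$ and $F(z(\cdot))$ are differentiable. For any $\lambda\in\partial\Phi(y(z(t)))$, the function $t'\mapsto F(z(t'))-\lambda^{\mathsf T}y(z(t'))$ is minimized at $t$, so its derivative there vanishes. The same argument applies to $P$. Hence, almost everywhere,

$$\dot F=-\|s\|^2=-\|\dot z\|^2,\qquad \dot P=-s_P^{\mathsf T}s. \tag{5}$$

*Step 2: Infeasible points.* Let $\Delta=y(z^\star)-y(z)$, and let $v=H(z)d$ be given by Lemma 1 with $z'=z^\star$. Since $y_k(z^\star)\in I_k$, every admissible relay value satisfies $u_k\Delta_k\le0$. Therefore

$$u_kv'_k\le0\quad\text{for all $k$ and all $v'$ conforming to }v. \tag{6}$$

Suppose that $y_k(z)\notin I_k$. Then $|u_k|=1$ and $v_k\ne0$. Take $d'$ and $v'$ from Lemma 2 for this $k$. By (6), $s_P^{\mathsf T}d'\le-\alpha_0$.

In case (a), Lemma 2 gives $\nabla\widehat C^{\mathsf T}d'\le\min\{q,2\}K\xi$. In case (b), we have $c_i\in I_i$ and $\Delta_i=c_i-w_i$ at every tie-line bus. Hence $(\operatorname{sat}_i(w_i)-c_i)v_i'\le0$, and so $\nabla\widehat C^{\mathsf T}d'\le0$. Since $\|d'\|\le\Lambda$, every $s\in\Sigma(z)$ at an infeasible $z$ satisfies

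$$\|s_P\|\ge\alpha_0/\Lambda,\qquad\|s\|\ge\varepsilon. \tag{7}$$

*Step 3: Feasible points.* Let $z$ be feasible with $C=C(z)>C^\star$. Let $\Delta$ and $v$ be as in Step 2. A subscript $T$ denotes restriction to the tie-line buses. Put $\eta=w_T-c$, so that $\|\eta\|^2=C$ and $\|\eta+\Delta_T\|^2=C^\star$. In particular, $\Delta_T$ and $v_T$ are nonzero.

Apply Lemma 2 to $v$ at a tie-line bus where $v$ is nonzero. Subtract from $v$ the largest multiple $a_1v^1$ of the resulting vector for which the remainder still conforms to $v$. The remainder lies in the range of $H(z)$ and has smaller support. Repeat until the remainder vanishes on $\mathcal N^{(T)}$.

This produces $\tilde d=\sum_l a_ld^l$, where $a_l>0$ and $v^l=H(z)d^l$. The output $H(z)\tilde d$ conforms to $v$ and equals $v$ on $\mathcal N^{(T)}$. Conformity gives $\sum_l a_l\le\sum_la_l\|v_T^l\|_1=\|v_T\|_1$, and hence $\|\tilde d\|\le\Lambda\sqrt q\,\|v_T\|$. By (6), $s^{\mathsf T}\tilde d\le2\eta^{\mathsf T}v_T$. Therefore

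$$\|s\|\ge\frac{2\sqrt C}{\Lambda\sqrt q}\,\cos\angle(-\eta,v_T). \tag{8}$$

We bound this angle in two parts. First,

$$-2\eta^{\mathsf T}\Delta_T=C-C^\star+\|\Delta_T\|^2\ge2\sqrt{C-C^\star}\,\|\Delta_T\|,$$

so $\cos\angle(-\eta,\Delta_T)\ge\sqrt{1-C^\star/C}$.

The second part is the Kantorovich inequality. Scale $v$ so that $\mu_i\in[1,D]$ at the tie-line buses. Summing $(\mu_i-1)(D-\mu_i)\Delta_i^2\ge0$ gives

$$(1+D)\,\Delta_T^{\mathsf T}v_T\ge\|v_T\|^2+D\|\Delta_T\|^2\ge2\sqrt D\,\|v_T\|\|\Delta_T\|,$$

so $\cos\angle(\Delta_T,v_T)\ge\omega^{-1/2}$.

Both angles are at most $\pi/2$. The triangle inequality for angles, the cosine addition formula, and (8) now give

$$\|s\|\ge\frac{2}{\Lambda\sqrt{q\omega}}\Big(\sqrt{C-C^\star}-\sqrt{(\omega-1)C^\star}\Big). \tag{9}$$

If $q=1$, the angle in (8) is zero, so

$$\|s\|\ge2\sqrt{C}/\Lambda. \tag{10}$$

*Step 4: The minimum of $F$ is $C^\star$.* In case (a), $\beta>\xi$, so each term of $\widehat C$ plus its bus penalty is nonnegative. In case (b), each term of $\widehat C$ is already nonnegative. Thus $F\ge\alpha\sum_e\operatorname{dist}(f_e,I_e)$.

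The function $F$ depends only on $(x_{ij})$, which ranges over a linear space, and $\psi'_{ij}\ge m_e>0$. Hence $F$ is coercive in $(x_{ij})$ and attains its minimum. By (5), the solution that starts at a minimizer is constant, so $0\in\Sigma$ there. By (7), this minimizer is feasible. Therefore $\min F=C^\star$, and $W(t)=F(z(t))-C^\star$ is nonnegative and nonincreasing.

*Step 5: Conclusions.* By (5) and (7), $\dot W\le-\varepsilon^2$ at almost every infeasible time. These times therefore have total measure at most $W_0/\varepsilon^2$. The function $P(z(t))$ is Lipschitz and vanishes outside a set of finite measure, so it tends to zero. This proves part 1.

It follows that $C(z(t))$ and $F(z(t))$ have the same limit, which is at least $C^\star$. If this limit exceeded $\omega C^\star$, then (7) and (9) would bound $\|s\|$ away from zero for all time. By (5), $W$ would tend to $-\infty$, which is impossible. This proves part 2.

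If $(\omega-1)C^\star=0$, then (7), (9), and $W\le W_0$ give $-\dot W=\|\dot z\|^2\ge\nu W$. Hence $W(t)\le W_0e^{-\nu t}$. While $W>0$, we have $\|\dot z\|\le-\dot W/\sqrt{\nu W}$. Once $W=0$, the solution is constant. Thus

$$\int_t^\infty\|\dot z\|\le2\sqrt{W(t)/\nu}.$$

So $z(t)$ converges at the stated rate, and its limit is feasible with cost $C^\star$. This proves part 3.

If $q=1$, then $\omega=1$. By (7) and (10), $\dot W\le-\min\{\varepsilon^2,4C^\star/\Lambda^2\}$ almost everywhere while $W>0$. This proves part 4. ∎

### Proof of Corollary 1

Lossless bridges and relaxed blocks have $\kappa_{\mathcal B}=\delta_{\mathcal B}=1$, and $D=1$ when $q=1$. This gives parts 1 and 3. In part 2, each cycle has $\rho_{\mathcal B}=1$ and $\sigma_{\mathcal B}\le\sec\bar\theta$. Thus $D\le\sec^{2h}\bar\theta$, and the claim follows from $\omega=\cosh^2(\tfrac12\ln D)$. ∎

### Proof of Proposition 1

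Every line satisfies $\Lambda M_e\ge K$. Hence $\Lambda S\ge qK$, and (a) holds. Since $\|\nabla w_i\|\le\sqrt2\sum_{e\ni i}M_e$, we have $\|\nabla\widehat C\|\le S\xi$. By (5) and (7), almost everywhere while $P>0$,

$$\dot P\le-\|s_P\|\big(\|s_P\|-S\xi\big)\le-\frac{\alpha_0}{\Lambda}\Big(\frac{\alpha_0}{\Lambda}-S\xi\Big).$$

The bound follows because $P(z(t))$ is nonnegative and Lipschitz. The function $P$ does not depend on the targets, which enter this estimate only through $\xi$. The estimate therefore persists when the targets switch. ∎

### Proof of Theorem 2

Let $\vartheta=\arcsin(3/5)$. For $\chi_3,\chi_4\in[0,\vartheta]$, consider

$$\sin\chi_3+\sin\chi_4=\sin\vartheta=\sin(\vartheta-\chi_3)+\sin(\vartheta-\chi_4). \tag{11}$$

By strict concavity, $\sin\chi+\sin(\vartheta-\chi)\ge\sin\vartheta$ on $[0,\vartheta]$, with equality only at the endpoints. Adding the two equations shows that $\chi_3,\chi_4\in\{0,\vartheta\}$. So (11) has exactly the solutions $(\vartheta,0)$ and $(0,\vartheta)$.

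*Part 1.* A graph that is not a cactus has two buses, say 1 and 2, joined by three internally disjoint paths. Since the graph is simple, two of these paths have nonempty interiors; call these interiors $\mathcal N_3$ and $\mathcal N_4$. Let $\mathcal N_2=\{2\}$, and let $\mathcal N_1$ contain the remaining buses of the third path. Add the other buses one at a time to an adjacent set, until the four sets partition $\mathcal N$ into connected parts.

Fix the angle difference at zero on lines within a part, and at $\vartheta$ on lines from $\mathcal N_1$ to $\mathcal N_2$. Give every other line the interval $[-\vartheta,\vartheta]$. Up to a common shift, the four parts then have angles $\vartheta,0,\chi_3,\chi_4$, with $\chi_3,\chi_4\in[0,\vartheta]$.

For $i\in\{1,2\}$ and $l\in\{3,4\}$, choose the $\gamma_e$ so that they sum to one over the lines from bus $i$ to $\mathcal N_l$. These four sets of lines are nonempty and disjoint. Fix $w_1$ and $w_2$ at their values for $(\chi_3,\chi_4)=(\vartheta,0)$, and make all other bus limits non-binding. Feasibility is then equivalent to (11), so there are exactly two feasible arrays $(x_{ij})$.

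Let the tie-line bus be a neighbor of bus 1 in $\mathcal N_3$. In passing from $(\vartheta,0)$ to $(0,\vartheta)$, its angle decreases relative to every bus outside $\mathcal N_3$. Its injection therefore strictly decreases. Take the first value as the target. The second point is then feasible with positive cost, and no continuous feasible path joins it to an optimum.

*Part 2.* We reduce from PARTITION, which is NP-complete [20]: given positive integers $N_1,\dots,N_R$, decide whether $\sum_l\pm N_l=0$ for some choice of signs.

For each $l$, take a copy of $K_{2,3}$ with sides $\{1,2\}$ and $\{3,4,5\}$, and join its bus 3 to a common tie-line bus. Give all seven lines $\gamma_e=25N_l$. The flow limits are $\pm24N_l$ on line $\{1,5\}$ and $\pm15N_l$ on the other six lines. Require

$$w_1=39N_l,\qquad w_2=w_3=0,\qquad w_5=-39N_l,\qquad |w_4|\le15N_l .$$

The load at bus 5 saturates both of its lines. Since $\sin2\vartheta=24/25$, this gives $\theta_1-\theta_5=2\vartheta$ and $\theta_2-\theta_5=\vartheta$. The line limits force $\chi_j=\theta_j-\theta_2\in[0,\vartheta]$ for $j=3,4$, and the balances at buses 1 and 2 become (11).

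Both solutions of (11) satisfy all limits, and they draw $\pm15N_l$ from the tie-line bus. The choices in different copies are independent, because the copies are attached by bridges. Give the tie-line bus the limits $\pm15\sum_lN_l$ and the target zero. The instance is feasible, and $C^\star=0$ if and only if a partition exists. ∎
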